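# Nested Tree Approximation and the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baraniuk, DeVore, Kyriazis and Yu showed that thresholding a maximal function of the wavelet coefficients produces nested trees that are best possible at certain cardinalities. We ask how good nested trees can be at all cardinalities. The error of a tree is taken to be the $p$-th power of the $B^0_p(L_p)$ norm of the remainder, $0<p<\infty$. This includes the squared $L_2$ error for orthonormal wavelets. We show that a greedy rule interpolates the thresholded trees so that, for all $1\le n\le N$, the error with $N$ nodes is at most
$$\max\{n/(N+1-n),\ 1+n/(N+1)\}$$
times the best error with $n$ nodes. For each $n$ and $N$, this constant is optimal among nested sequences that remain best at the thresholding cardinalities. In particular, both the size and the error can be kept within the golden ratio $\varphi$ of the best. We construct a function for which no nested sequence of any kind lowers both factors. Finally, we prove that the optimal error factor over all nested sequences using $\lambda n$ nodes equals $\varphi$ for $8/5\le\lambda<\varphi$, and jumps to at most $8/5$ at $\lambda=\varphi$.

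**AMS subject classification:** 41A25, 41A44, 41A46, 42C40, 90B35.

**Key Words:** tree approximation, progressive encoding, near best approximation, sharp constants.

## 1 Introduction

A progressive encoder, or an adaptive method that only refines, never discards a node that it has selected. The trees it produces are therefore nested. Best trees of different cardinalities need not be nested, and may even be disjoint. The subject of this paper is the loss that nestedness makes unavoidable.

The starting point is the work of Baraniuk, DeVore, Kyriazis and Yu [BDKY], which builds on [BJ]. They threshold a maximal function of the wavelet coefficients and obtain a nested family of trees, each of which is best for its cardinality. These cardinalities depend on the target function, and the gaps between them can be arbitrarily long. The gaps are filled in [BDKY] by adding nodes in an order compatible with the tree structure, which suffices to characterize approximation rates. A best tree of any prescribed cardinality can be computed for finite data [CT], but nestedness is then lost.

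Nested trees that are near best at every cardinality were constructed by Binev and DeVore [BD]. The sharpest estimate of this type known to us is due to Binev [B] (see also [BFV, Theorem 3]). For a tree with one root, it bounds the error with $N$ nodes by $(N+1)/(N+1-n)$ times the best error with $n$ nodes. Thus twice as many nodes give at most twice the error.

Two extreme cases are also understood. With no extra nodes, the optimal factor is $4$. In the language of scheduling this is a theorem of Epstein et al. [E+], whose independent jobs correspond to disjoint paths and whose doubling argument also applies to trees. With $4n$ nodes, the factor $1$ is obtained by taking unions of best trees of sizes $1,2,4,\dots$, a standard device (compare [CKNY]).

We prove lower bounds between these extremes, together with upper bounds that match them. For sequences that retain the optimality property of [BDKY], we find the exact constant for every $n$ and $N$. For arbitrary nested sequences, we show that the best common factor for size and error is the golden ratio, and we find the exact error factor on an interval of size factors.

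The rule that attains the first of these bounds is not new. It is the rule of Horn [H] for minimizing total weighted completion time under tree precedence. What we add is its sharp comparison with the best tree of each cardinality. Unlike the algorithm of [B], this rule inspects coefficients arbitrarily far below the current tree, and we make no claim about computational cost. Our lower bounds hold regardless of the information or computation allowed. The golden ratio also occurs in a different problem, that of packing a knapsack of unknown capacity [DKMS], where one compares the weight collected instead of the error left.

The results are stated in §2. After preparations in §3 and §4, they are proved in §§5–7.

## 2 Main results

We use the setting of [BDKY]. Fix a compactly supported biorthogonal wavelet basis on $\mathbb R^d$ and $0<p<\infty$. Let $\mathcal D_+$ be the set of dyadic cubes of side at most one. Write
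$$f=\sum_{I\in\mathcal D_+}A_I(f),$$
where $A_I(f)$ collects the terms indexed by $I$. Let $a_{I,p}(f)$ be the $\ell_p$ norm of the $L_p$ normalized coefficients of these terms. The space $B_p=B_p^0(L_p)$ is defined by
$$\|f\|_{B_p}^p:=\sum_{I\in\mathcal D_+}c_I<\infty,\qquad c_I:=a_{I,p}(f)^p .$$

A *tree* is a finite subset of $\mathcal D_+$ that contains the parent of each of its cubes of side less than one. It may be empty or have several roots. Its error, and the best error with $n$ nodes, are
$$E(\mathcal T):=\Big\|f-\sum_{I\in\mathcal T}A_I(f)\Big\|_{B_p}^p=\sum_{I\notin\mathcal T}c_I,\qquad E_n:=\inf_{\#\mathcal T\le n}E(\mathcal T).\tag{2.1}$$
Thus $E_n=t_n(f)_p^p$ in the notation of [BDKY]. Constants for the norms themselves are the $p$-th roots of those given below. A *nested sequence* is a sequence of trees $\mathcal T_0\subset\mathcal T_1\subset\cdots$ with $\#\mathcal T_N\le N$. It may depend on $f$ in any way.

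The maximal sequences of [BDKY] are given by
$$\tilde b_I^{\,p}=c_I^*:=\sup_{\mathcal S}\frac1{\#\mathcal S}\sum_{J\in\mathcal S}c_J,\qquad b_I:=\min_{J\in\mathcal D_+,\ J\supseteq I}\tilde b_J,\tag{2.2}$$
where $\mathcal S$ runs over the finite subtrees with root $I$ (see §3). For $\epsilon>0$, put $\Lambda_\epsilon:=\{I:b_I>\epsilon\}$ and $N_\epsilon:=\#\Lambda_\epsilon$. Each $\Lambda_\epsilon$ is a tree, and Theorem 2.3 of [BDKY] states that
$$E(\Lambda_\epsilon)=E_{N_\epsilon},\qquad \epsilon>0.\tag{2.3}$$

To fill the gaps between these trees, we use $\tilde b_I$ in place of $b_I$. For a tree $\mathcal T$, let $\partial\mathcal T$ be the set of maximal cubes of $\mathcal D_+\setminus\mathcal T$. These are the cubes that can be added to $\mathcal T$. The *greedy trees* start from $\mathcal G_0:=\emptyset$, and $\mathcal G_{N+1}$ is obtained by adding to $\mathcal G_N$ a cube $J\in\partial\mathcal G_N$ with the largest $\tilde b_J$. Ties are broken arbitrarily. Define
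$$\Gamma(n,N):=\max\Big\{\frac{n}{N+1-n},\ 1+\frac n{N+1}\Big\},\qquad 1\le n\le N.\tag{2.4}$$

Our first theorem says exactly how far (2.3) extends to the remaining cardinalities.

**Theorem 2.1** *Let $0<p<\infty$.*

(i) *For every $f\in B_p$, the greedy trees satisfy $\mathcal G_{N_\epsilon}=\Lambda_\epsilon$ for all $\epsilon>0$, and*
$$E(\mathcal G_N)\le\Gamma(n,N)\,E_n,\qquad 1\le n\le N.\tag{2.5}$$

(ii) *Let $1\le n\le N$ and $C<\Gamma(n,N)$. There is an $f$ with two nonzero wavelet coefficients such that every nested sequence with $E(\mathcal T_{N_\epsilon})=E_{N_\epsilon}$ for all $\epsilon>0$ satisfies $E(\mathcal T_N)>CE_n$.*

We always have $\Gamma(n,N)<(N+1)/(N+1-n)$. For example, $\lfloor 3n/2\rfloor$ nodes give the factor $2$ in place of $3$, and $2n$ nodes give $3/2$ in place of $2$. With $\varphi:=(1+\sqrt5)/2$, (2.5) yields
$$E(\mathcal G_{\lfloor\varphi n\rfloor})\le\varphi E_n,\qquad n\ge1.\tag{2.6}$$

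One might hope to improve both constants in (2.6) by giving up (2.3). The next theorem rules this out, even for large $n$ and for functions with exponentially small errors. For $m\ge1$, define $\mu_m,\nu_m>1$ by
$$\mu_m=1+\mu_m^{-1}+\dots+\mu_m^{-m},\qquad \nu_m^{m+1}=\nu_m+1.\tag{2.7}$$
Then $\mu_1=\nu_1=\varphi$, $\mu_2=1.8392\ldots$ and $\nu_2=1.3247\ldots$.

**Theorem 2.2** *Let $0<p<\infty$ and $m\ge1$, and let $(\lambda_0,\kappa_0)$ be $(\mu_m,\nu_m)$ or $(\nu_m,\mu_m)$. There is an $f\in B_p$ with $0<E_n=O(e^{-n})$ such that, for every nested sequence and every $1\le\lambda<\lambda_0$,*
$$\limsup_{n\to\infty}\frac{E(\mathcal T_{\lfloor\lambda n\rfloor})}{E_n}\ge\kappa_0.\tag{2.8}$$

In contrast, either one of the constants in (2.6) can be lowered without raising the other. By Theorem 2.1(ii), this requires giving up (2.3).

**Theorem 2.3** *Let $0<p<\infty$, and let $(\lambda,\kappa)$ be $(\varphi,8/5)$ or $(8/5,\varphi)$. For every $f\in B_p$ there is a nested sequence such that*
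$$E(\mathcal T_{\lfloor\lambda n\rfloor})\le\kappa E_n,\qquad n\ge1.\tag{2.9}$$

Let $\kappa^*(\lambda)$ be the infimum of the $\kappa$ for which every $f\in B_p$ has a nested sequence satisfying (2.9). This function is nonincreasing. Hence Theorem 2.3 and the cases $m=1,2$ of Theorem 2.2 give the following.

**Corollary 2.4** *We have $\kappa^*(\lambda)=\varphi$ for $8/5\le\lambda<\varphi$, whereas $\nu_2\le\kappa^*(\varphi)\le8/5$.*

We do not claim that the endpoint $8/5$ is optimal. It cannot be moved below $\nu_2$, since $\kappa^*(\lambda)\ge\mu_2$ for $\lambda<\nu_2$. We have not determined $\kappa^*$ on the rest of the interval $(1,4)$.

## 3 Notation and properties of trees

We write $c(\Lambda):=\sum_{I\in\Lambda}c_I$, and we let $\mathcal D(I)$ be the set of dyadic cubes contained in $I$. A *subtree with root $I$* is a finite set $\mathcal S\subset\mathcal D(I)$ that contains $I$ and the parent of each of its other cubes. The *children* of $\mathcal S$ are the maximal cubes of $\mathcal D(I)\setminus\mathcal S$.

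The supremum in (2.2) is attained. Indeed, the average over $\mathcal S$ is at most $c(\mathcal D_+)/\#\mathcal S$, and there are finitely many subtrees with a given root and cardinality. Also $c_K^*\le c(\mathcal D(K))$, so the numbers $c_K^*$, $K\in\partial\mathcal T$, are summable and have a maximum. The greedy trees are therefore well defined.

**Remark 3.1** *If $\mathcal T$ and $\mathcal T'$ are trees, then $\mathcal T'\setminus\mathcal T$ is the disjoint union of the subtrees $\mathcal T'\cap\mathcal D(K)$, $K\in\mathcal T'\cap\partial\mathcal T$. If $c_K^*\le\theta$ for all these $K$, it follows that*
$$c(\mathcal T'\setminus\mathcal T)\le\theta\,\#(\mathcal T'\setminus\mathcal T).$$
*The same holds for two subtrees with a common root, with the children of $\mathcal T$ in place of $\partial\mathcal T$.*

The following lemma gives estimates in the other direction.

**Lemma 3.2** *Let $\mathcal S$ be a subtree with root $I$, and suppose that $c_K^*\ge\theta$ for all $K\in\mathcal S$. Then*
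$$c(\mathcal D(I))\ge\theta\,\#\mathcal S.\tag{3.1}$$
*If, in addition, $c_K^*\le\theta$ for every child $K$ of $\mathcal S$, then*
$$c(\mathcal S)\ge\theta\,\#\mathcal S.\tag{3.2}$$

**Proof:** We show by induction on $\#\mathcal S$ that there is a subtree $\mathcal S'\supset\mathcal S$ with root $I$ and $c(\mathcal S')\ge\theta\,\#\mathcal S'$. Let $\mathcal S_0$ attain the supremum defining $c_I^*$. The set $\mathcal S\setminus\mathcal S_0$ is a possibly empty union of smaller subtrees, rooted at distinct children of $\mathcal S_0$. Enlarge each of them by the induction hypothesis. The enlarged subtrees and $\mathcal S_0$ are pairwise disjoint, and each has average at least $\theta$. Their union is the required $\mathcal S'$.

This proves (3.1). Under the additional assumption, Remark 3.1 gives $c(\mathcal S'\setminus\mathcal S)\le\theta\,\#(\mathcal S'\setminus\mathcal S)$, and (3.2) follows by subtraction. □

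## 4 Properties of the greedy trees

**Lemma 4.1** *For every $\epsilon>0$, we have $\mathcal G_{N_\epsilon}=\Lambda_\epsilon$.*

**Proof:** Suppose that $\mathcal G_N$ is a proper subset of $\Lambda_\epsilon$. Then $\partial\mathcal G_N$ meets $\Lambda_\epsilon$, so the next cube $J$ has $\tilde b_J>\epsilon$. All ancestors of $J$ lie in $\Lambda_\epsilon$, and hence $J\in\Lambda_\epsilon$. The lemma follows by induction. □

The values $c_J^*$ of the successive cubes are not monotone, so no single threshold separates $\mathcal G_N$ from $\partial\mathcal G_N$. There is, however, one threshold for each branching off the path to the next cube.

Fix $N$, and let $J$ be the cube of $\mathcal G_{N+1}\setminus\mathcal G_N$. Let $I_0\supset I_1\supset\dots\supset I_m=J$ be all the cubes of $\mathcal D_+$ that contain $J$. Put
$$\theta_i:=\min_{i\le j\le m}c^*_{I_j},\qquad\text{so that}\quad\theta_0\le\theta_1\le\dots\le\theta_m.\tag{4.1}$$
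Let $\mathcal R_0:=\mathcal D_+$ and $\mathcal R_i:=\mathcal D(I_{i-1})\setminus\{I_{i-1}\}$ for $1\le i\le m$.

**Lemma 4.2** *For $0\le i\le m$, we have*
$$c_K^*\ge\theta_i,\qquad K\in\mathcal G_{N+1}\cap\mathcal R_i,\tag{4.2}$$
*and*
$$c_K^*\le\theta_i,\qquad K\in\partial\mathcal G_N\setminus\mathcal D(I_i).\tag{4.3}$$

**Proof:** Let $K$ be as in (4.2). The tree to which $K$ was added contained $I_0,\dots,I_{i-1}$ but not $J$. Some $I_j$ with $j\ge i$ was therefore available at that step, and $c_K^*\ge c_{I_j}^*\ge\theta_i$.

For (4.3), let $j\ge i$ be the largest index with $c^*_{I_j}=\theta_i$, and let $\mathcal G_t$, $t\le N$, be the tree to which $I_j$ was added. Then $c^*\le\theta_i$ on $\partial\mathcal G_t$. For $t<t'\le N$, the set $\partial\mathcal G_{t'}$ contains some $I_l$ with $l>j$, and $c^*_{I_l}>\theta_i$. Consequently, no cube of $\partial\mathcal G_t$ other than $I_j$ belongs to $\mathcal G_N$. This means that $\mathcal G_N\setminus\mathcal G_t\subset\mathcal D(I_j)$. Every $K$ in (4.3) thus lies in $\partial\mathcal G_t$. □

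## 5 Proof of Theorem 2.1

**Proof of (i):** In view of Lemma 4.1, only (2.5) remains. Let $\mathcal T$ be a tree with at most $n$ nodes, and write $\Gamma:=\Gamma(n,N)$. We must show that $E(\mathcal G_N)\le\Gamma E(\mathcal T)$.

We keep the notation of §4. If $J\in\mathcal T$, put $\mathcal Z:=\emptyset$. Otherwise, let $k$ be the least index with $I_k\notin\mathcal T$, and put $\mathcal Z:=\mathcal D(I_k)$. Define
$$\mathcal U:=\mathcal T\setminus\mathcal G_N,\qquad\mathcal V:=\mathcal G_N\setminus(\mathcal T\cup\mathcal Z),$$
and let $U:=c(\mathcal U)$, $V:=c(\mathcal V)$, $Z:=c(\mathcal Z)$. The sets $\mathcal T$, $\mathcal V$, $\mathcal Z$ are pairwise disjoint, and so
$$E(\mathcal T)\ge V+Z,\qquad E(\mathcal G_N)\le E(\mathcal T)+U-V.\tag{5.1}$$
We may assume that $U>0$. Then $c_J^*>0$, and hence $\theta_0>0$.

Let $\mathcal G_t\subset\mathcal G_N$ be the tree to which a cube $I_j$ with $c_{I_j}^*=\theta_0$ was added. Since $c^*\le\theta_0$ on $\partial\mathcal G_t$, Remark 3.1 gives
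$$U\le c(\mathcal T\setminus\mathcal G_t)\le\theta_0n.\tag{5.2}$$

The set $\mathcal V$ is the disjoint union of the subtrees $\mathcal G_N\cap\mathcal D(K)$ with $K\in(\mathcal G_N\cap\partial\mathcal T)\setminus\mathcal Z$. Such a $K$ is not one of the $I_j$, and it is not contained in $J$. If $i$ is the least index with $K\not\subset I_i$, then $\mathcal D(K)\subset\mathcal R_i\setminus\mathcal D(I_i)$. By Lemma 4.2, we may apply (3.2) to $\mathcal G_N\cap\mathcal D(K)$ with $\theta=\theta_i\ge\theta_0$. Summing over $K$, we obtain
$$\#\mathcal V\le V/\theta_0.\tag{5.3}$$

We claim that
$$N+1\le n+\frac{V+(Z-U)_+}{\theta_0}.\tag{5.4}$$
If $J\in\mathcal T$, then $\mathcal G_{N+1}\subset\mathcal T\cup\mathcal V$, and (5.4) follows from (5.3).

If $J\notin\mathcal T$, then $\mathcal T$ does not meet $\mathcal D(I_k)$. Hence (4.3) and Remark 3.1 give $\#\mathcal U\ge U/\theta_k$. From (4.2) and (3.1) we get $\#(\mathcal G_{N+1}\cap\mathcal Z)\le Z/\theta_k$. Since $\mathcal G_{N+1}$ is the union of $\mathcal T\setminus\mathcal U$, $\mathcal V$ and $\mathcal G_{N+1}\cap\mathcal Z$,
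$$N+1\le n+\frac V{\theta_0}+\frac{Z-U}{\theta_k}.$$
As $\theta_k\ge\theta_0$, this proves (5.4).

By (5.2), $1/\theta_0\le n/U$, so (5.4) implies
$$(N+1)\,U\le n\big(V+\max\{U,Z\}\big).\tag{5.5}$$
If $Z\ge U$, then (5.5) and (5.1) give
$$U\le\frac n{N+1}E(\mathcal T)\le(\Gamma-1)E(\mathcal T).$$
If $Z<U$, then (5.5) gives $U\le\frac n{N+1-n}V\le\Gamma V$, and so
$$U-V\le(\Gamma-1)V\le(\Gamma-1)E(\mathcal T).$$
In both cases, the second inequality in (5.1) yields $E(\mathcal G_N)\le\Gamma E(\mathcal T)$. □

By a *path of length $l$* we mean a sequence of $l$ cubes, each a child of the preceding one.

**Proof of (ii):** Take two paths, of lengths $l$ and $n$, that start at different unit cubes. For $\delta>0$, let $c_I=(1+\delta)l$ at the end of the first path, $c_I=n$ at the end of the second, and $c_I=0$ elsewhere. The second path shows that $E_n\le(1+\delta)l$.

We have $b_I^p=1+\delta$ on the first path and $b_I\le1$ elsewhere. Thus $N_\epsilon=l$ for $\epsilon=1$. The first path has error $n$. Any other tree with at most $l$ nodes misses the end of the first path, and can reach the end of the second only if $n\le l$. Its error therefore exceeds $n$. Hence $\mathcal T_l$ must be the first path.

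If $l=N+1-n$, then $\mathcal T_N$ contains the first path and has no room for the second, so $E(\mathcal T_N)=n$. If $l=N+1$, then $\mathcal T_N$ is a proper part of the first path, so $E(\mathcal T_N)=(1+\delta)l+n$. Dividing by $(1+\delta)l$ and letting $\delta\to0$, we obtain the two numbers in (2.4). □

**Remark 5.1** Ordering the cubes by $b_I$ alone does not give (2.5). Let $2\le n\le N$. From two children of a unit cube, start paths of lengths $n-1$ and $N+2-n$. At the end of each path let $c_I$ equal its length, and let $c_I=0$ elsewhere. Then $b_I$ is constant on these $N+2$ cubes. An order that leaves the two ends for last has error $N+1$ with $N$ nodes, while $E_n\le N+2-n$.

## 6 Proof of Theorem 2.2

We first describe a model with real lengths. It is given by numbers
$$0=\ell_0<\dots<\ell_m,\qquad r_0>\dots>r_m=0,\qquad w>0.$$
One path carries the weight $r_{j-1}-r_j$ at depth $\ell_j$, $1\le j\le m$. A second path carries the weight $w$ at depth $1$. Taking initial parts of the two paths realizes the following pairs of size and error:
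$$(\ell_i,\ r_i+w),\qquad(\ell_i+1,\ r_i),\qquad0\le i\le m.\tag{6.1}$$

**Lemma 6.1** *The numbers $\ell_j,r_j,w$ can be chosen so that, for each $0\le j\le m$,*
$$\Big(\frac{\ell_j+1}{\lambda_0},\ \frac{r_j+w}{\kappa_0}\Big)\tag{6.2}$$
*is one of the pairs* (6.1).

**Proof:** Write $\mu=\mu_m$ and $\nu=\nu_m$. If $(\lambda_0,\kappa_0)=(\mu,\nu)$, take
$$\ell_j=\sum_{i=1}^j\mu^{-i},\qquad r_j=\nu^{-j}-\nu^{-m},\qquad w=\nu^{-m}.$$
For $j<m$, the pair (6.2) is $(\ell_{j+1},r_{j+1}+w)$. For $j=m$, it is $(1,r_0)$ by (2.7).

If $(\lambda_0,\kappa_0)=(\nu,\mu)$, take
$$\ell_j=\nu^j-1,\qquad r_j=\sum_{i=1}^{m-j}\mu^{-i},\qquad w=1.$$
For $j>0$, the pair (6.2) is $(\ell_{j-1}+1,r_{j-1})$. For $j=0$, it is $(\ell_m,w)$ by (2.7). □

**Proof of Theorem 2.2:** We place a copy of the model at each of a sequence of scales. Choose positive integers $R_k$ such that $R_1+\dots+R_{k-1}=o(R_k)$, and such that the integers $\lceil R_k\ell_j\rceil$, $0\le j\le m$, are distinct for each $k$.

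The $k$-th copy consists of two paths, of lengths $\lceil R_k\ell_m\rceil$ and $R_k$, that start at two unit cubes not used before. For $1\le j\le m$, put $c_I=\omega_k(r_{j-1}-r_j)$ at the $\lceil R_k\ell_j\rceil$-th cube of the first path. Put $c_I=\omega_kw$ at the last cube $J_k$ of the second path. All other $c_I$ vanish.

Choose the $\omega_k>0$ so that $\sum_{i>k}\omega_i=o(\omega_k)$ and $\omega_k\le e^{-q_k}$, where $q_k$ is the number of cubes in the first $k$ copies. A wavelet series with these $c_I$ is locally finite and defines an $f\in B_p$. For $q_{k-1}\le n<q_k$, we have $0<E_n\le C\omega_k\le Ce^{-n}$.

Let $(\mathcal T_N)$ be a nested sequence. If some $J_k$ belongs to no $\mathcal T_N$, then the errors are bounded away from zero and (2.8) is clear. Otherwise, let $M_k$ be the largest $N$ with $J_k\notin\mathcal T_N$. Let $j=j(k)$ be the number of weighted cubes of the first path of the $k$-th copy that lie in $\mathcal T_{M_k}$. The tree $\mathcal T_{M_k+1}$ contains these cubes and $J_k$. Therefore
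$$M_k+1\ge R_k(\ell_j+1),\qquad E(\mathcal T_{M_k})\ge\omega_k(r_j+w).\tag{6.3}$$

For comparison, take all of the first $k-1$ copies, together with the part of the $k$-th copy that realizes (6.2). If this tree has $n_k$ nodes, then
$$n_k=R_k\Big(\frac{\ell_j+1}{\lambda_0}+o(1)\Big),\qquad E_{n_k}\le\omega_k\Big(\frac{r_j+w}{\kappa_0}+o(1)\Big).\tag{6.4}$$
Since $\lambda<\lambda_0$, we have $\lambda n_k\le M_k$ for large $k$. Thus (6.3) and (6.4) give
$$E(\mathcal T_{\lfloor\lambda n_k\rfloor})\ge E(\mathcal T_{M_k})\ge(\kappa_0-o(1))E_{n_k}.$$
This proves (2.8). □

## 7 Proof of Theorem 2.3

We prove a statement in which size and error can be interchanged. A *lattice* will mean a nonempty family $\mathcal L$ of subsets of a finite set $\Omega$ that is closed under unions and intersections. A function $g$ on $\mathcal L$ is *modular* if
$$g(A\cup B)+g(A\cap B)=g(A)+g(B).$$

**Proposition 7.1** *Let $s$ and $e$ be nonnegative modular functions on a lattice $\mathcal L$, with $s$ nondecreasing and $e$ nonincreasing under inclusion. There is a chain in $\mathcal L$ that contains, for each $A\in\mathcal L$, a set $B$ with*
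$$s(B)\le\varphi\,s(A),\qquad e(B)\le\tfrac85\,e(A).\tag{7.1}$$

**Proof:** We say that $B$ *covers* $A$ if (7.1) holds. We use induction on $\#\mathcal L$, the case $\#\mathcal L=1$ being trivial.

We may assume that $s$ and $e$ are strictly monotone. Indeed, we can add $\delta\#A$ to $s(A)$ and $\delta\#(\Omega\setminus A)$ to $e(A)$. Since there are finitely many chains, one chain then works along a sequence $\delta\to0$.

Put $u:=5/8$ and $v:=1/\varphi=0.61803\ldots$, so that $1+v=\varphi$ and $1-v=v^2$.

*Step 1: a first chain.* We begin with the decomposition of Sidney [S], which for trees is the pruning sequence of [BFOS]. Let $F_\theta:=e+\theta s$. Suppose that $A$ minimizes $F_\theta$ and $A'$ minimizes $F_{\theta'}$, where $\theta>\theta'>0$. Then
$$F_\theta(A\cap A')+F_{\theta'}(A\cup A')=F_\theta(A)+F_{\theta'}(A')-(\theta-\theta')\big(s(A)-s(A\cap A')\big),$$
which forces $A\subset A'$.

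The function $\theta\mapsto\min F_\theta$ is piecewise linear. Choosing a minimizer on each linear piece gives a chain $L_0\subset\dots\subset L_r$ from the least to the greatest member of $\mathcal L$. Any two consecutive members minimize a common $F_\theta$.

We say that $A$ is *missed at $k$* if
$$s(A)<v\,s(L_{k+1}),\qquad e(A)<u\,e(L_k).$$
If no member of this chain covers $A$, then $A$ is missed at the largest $k$ with $s(L_k)\le\varphi s(A)$; necessarily $k<r$. Suppose that, for each $k$, a single set between $L_k$ and $L_{k+1}$ covers all sets missed at $k$. Inserting these sets then completes the proof.

We may therefore fix a $k$ for which there is no such set. Write $L:=L_k$ and $R:=L_{k+1}$. After multiplying $s$ and $e$ by positive constants, we have
$$h:=s+e-1\ge0\ \text{ on }\mathcal L,\qquad h(L)=h(R)=0.\tag{7.2}$$
Since $h$ is modular and nonnegative, both $h(A\cap B)$ and $h(A\cup B)$ are at most $h(A)+h(B)$.

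*Step 2: three auxiliary sets.* We claim that there are $P,W,Q\in\mathcal L$ with
$$\begin{aligned}
s(P)&\le0.03,&h(P)&\le0.01,\\
s(W)&\le0.4,&e(W)&\le0.63,\\
s(Q)&\le1.02,&e(Q)&\le0.02.
\end{aligned}\tag{7.3}$$

Put $x:=s(L)$ and $y:=e(R)$. By (7.2), every $A$ missed at $k$ satisfies
$$1-u+ux<s(A)<v(1-y),\qquad v^2+vy<e(A)<u(1-x),\tag{7.4}$$
and hence
$$h(A)+ux+vy<u+v-1<0.2431.\tag{7.5}$$
In particular, $x<0.389$ and $y<0.394$.

The set $A^\circ:=(A\cup L)\cap R$ lies between $L$ and $R$. Since $A\cap R\subset A^\circ\subset A\cup L$,
$$s(A^\circ)\le s(A)+x-s(A\cap L),\qquad e(A^\circ)\le e(A)+y-e(A\cup R).\tag{7.6}$$
Among the sets missed at $k$, let $X$ minimize $s$ and let $Y$ minimize $e$. We distinguish three cases.

(a) Suppose that $s(X^\circ)>\varphi s(X)$. By (7.6) and (7.4),
$$0\le s(X\cap L)<x-v(1-u+ux)<0.614x-0.2317.$$
Thus $x>0.377$ and $s(X\cap L)<0.01$. Now (7.5) gives $h(X)+vy<0.01$. Hence (7.3) holds with $P=X\cap L$, $W=L$ and $Q=R$.

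(b) Suppose that $e(Y^\circ)>\frac85e(Y)$. In the same way,
$$0\le e(Y\cup R)<y-\tfrac35(v^2+vy)<0.6292y-0.2291.$$
Thus $y>0.364$ and $e(Y\cup R)<0.02$. Now (7.5) gives $h(Y)+ux<0.0182$, so $x<0.03$ and $s(Y\cup R)\le1+h(Y)<1.02$. Also $s(Y)<0.636v<0.4$. Hence (7.3) holds with $P=L$, $W=Y$ and $Q=Y\cup R$.

(c) Suppose that neither (a) nor (b) holds. Each of $X^\circ$ and $Y^\circ$ fails to cover some set missed at $k$. By the choice of $X$ and $Y$, this forces
$$s(Y^\circ)>\varphi s(X),\qquad e(X^\circ)>\tfrac85e(Y).$$
Using (7.6) and (7.4), we obtain
$$v(1-y)+x>\varphi(1-u+ux),\qquad u(1-x)+y>\tfrac85(v^2+vy).$$
Since $\varphi u>1$, the first inequality gives $vy<v-\varphi(1-u)<0.012$, and so $y<0.02$. The second gives $ux<0.014+0.012y<0.015$, and so $x<0.024$. Finally, $s(X)<v\,s(Y^\circ)<v(v+x)<0.4$. Hence (7.3) holds with $P=L$, $W=X$ and $Q=R$.

*Step 3: a new chain.* We now discard the chain $(L_j)$ and keep only (7.2) and (7.3). Among the members of $\mathcal L$ contained in $Q$, let $S_1$ minimize $s$ subject to $e\le0.9$, and let $S_2$ minimize $s$ subject to $e\le0.59$. For every $A\in\mathcal L$ we have $e(A\cap Q)\le e(A)+0.02$. Therefore
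$$e(A)\le0.88\ \Rightarrow\ s(A)\ge s(S_1),\qquad e(A)\le0.57\ \Rightarrow\ s(A)\ge s(S_2).\tag{7.7}$$
Taking $A=W$ shows that $s(S_1)\le0.4$.

If $s(S_2)\le\varphi s(S_1)$, put $C_1:=C_2:=S_2$. Otherwise, put $C_1:=S_1$ and $C_2:=S_1\cup S_2$. Since $1+v=\varphi$, in both cases
$$s(C_1)\le\varphi s(S_1),\quad s(C_2)\le\varphi s(S_2),\quad e(C_1)\le0.9,\quad e(C_2)\le0.59.\tag{7.8}$$
Moreover,
$$h(C_1)\le\max\{0.4\varphi+0.59,\ 0.4+0.9\}-1=0.3.$$
The set $C_0:=C_1\cap P$ therefore satisfies
$$s(C_0)\le0.03,\qquad e(C_0)\le1+h(C_1)+h(P)\le1.31.\tag{7.9}$$

We have $C_0\subset C_1\subset C_2\subset Q$, and $C_0\ne Q$ because $s(Q)\ge0.98$. Thus
$$\mathcal L^-:=\{A\in\mathcal L:A\subset C_0\},\qquad\mathcal L^+:=\{A\in\mathcal L:A\supset Q\}$$
are smaller lattices. Apply the induction hypothesis to $\mathcal L^-$ with the functions $s$ and $e-e(C_0)$, and to $\mathcal L^+$ with the functions $s-s(Q)$ and $e$. The two resulting chains, together with $C_0,C_1,C_2,Q$, form a chain in $\mathcal L$.

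*Step 4: every $A\in\mathcal L$ is covered.* Suppose first that $s(A)<0.03$. Then $s(A\cup C_0)\le0.06$, so $e(A\cup C_0)\ge0.94$ by (7.2). Let $B$ be the set that the chain in $\mathcal L^-$ provides for $A\cap C_0$. Then $s(B)\le\varphi s(A)$, and by modularity and (7.9),
$$\begin{aligned}
e(B)&\le e(C_0)+\tfrac85\big(e(A\cap C_0)-e(C_0)\big)\\
&=e(C_0)+\tfrac85\big(e(A)-e(A\cup C_0)\big)\le\tfrac85e(A).
\end{aligned}$$

Suppose next that $e(A)<0.02$. Then $e(A\cap Q)\le0.04$, so $s(A\cap Q)\ge0.96$. Let $B$ be the set that the chain in $\mathcal L^+$ provides for $A\cup Q$. Then $e(B)\le\frac85e(A)$, and
$$\begin{aligned}
s(B)&\le s(Q)+\varphi\big(s(A\cup Q)-s(Q)\big)\\
&=s(Q)+\varphi\big(s(A)-s(A\cap Q)\big)\le\varphi s(A).
\end{aligned}$$

There remain the sets with $s(A)\ge0.03$ and $e(A)\ge0.02$.

- If $e(A)>0.88$, then $C_0$ covers $A$ by (7.9).
- If $0.57<e(A)\le0.88$, then $C_1$ covers $A$ by (7.7) and (7.8), since $\frac85\cdot0.57>0.9$.
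- If $0.369<e(A)\le0.57$, then $C_2$ covers $A$ by (7.7) and (7.8), since $\frac85\cdot0.369>0.59$.
- If $e(A)\le0.369$, then $s(A)\ge0.631$. Since $0.631\varphi>1.02$, the set $Q$ covers $A$.

This completes the induction. □

**Proof of Theorem 2.3:** Let $\Omega_1\subset\Omega_2\subset\cdots$ be trees whose union is $\mathcal D_+$. The trees contained in $\Omega_k$ form a lattice on which cardinality and $E$ are modular.

For $(\lambda,\kappa)=(\varphi,8/5)$, apply Proposition 7.1 with $s(\mathcal T)=\#\mathcal T$ and $e(\mathcal T)=E(\mathcal T)$. For $(\lambda,\kappa)=(8/5,\varphi)$, apply it to the lattice of complements, with $s(\Omega_k\setminus\mathcal T)=E(\mathcal T)$ and $e(\Omega_k\setminus\mathcal T)=\#\mathcal T$.

In either case we obtain a chain of trees, to which we adjoin the empty tree. Let $\mathcal T_N^k$ be its largest member with at most $N$ nodes. Then
$$E(\mathcal T^k_{\lfloor\lambda n\rfloor})\le\kappa E(\mathcal T)\quad\text{for every tree }\mathcal T\subset\Omega_k\text{ with }\#\mathcal T\le n.\tag{7.10}$$

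By a diagonal argument, there is a subsequence of $k$ along which, for every $N$, the indicator function of $\mathcal T_N^k$ converges pointwise on $\mathcal D_+$. The limits are the indicator functions of a nested sequence $(\mathcal T_N)$. Every tree lies in $\Omega_k$ for large $k$. Hence (7.10) and Fatou's lemma give $E(\mathcal T_{\lfloor\lambda n\rfloor})\le\kappa E(\mathcal T)$ whenever $\#\mathcal T\le n$. Taking the infimum over $\mathcal T$ proves (2.9). □
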